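# Clustered Invariant Risk Minimization with Small Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Invariant Risk Minimization removes $d_{\rm sp}$ spurious features using $O(d_{\rm sp}+K^2)$ environments from $K$ unknown clusters, provided that every environment supplies infinitely many samples. This paper asks whether many small environments can replace a few large ones. Suppose that each environment supplies $m$ samples and that the spurious correlations vary on the scale $\tau$. In a distribution-free version of the model, we show that learning the feature extractor to constant accuracy takes $(1+\Theta(K/(m\tau^2)))^{2K}$ environments, up to a polynomial factor, when $m\ge 2K$. When $m<2K$, no number of environments suffices. For bounded $m$ and maximal diversity, the complexity is $\Theta(d_{\rm sp}^{2K+1})$, against $\Theta(d_{\rm sp}^{3})$ when the clusters are known.

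## 1 Introduction

A predictor that relies on spurious correlations can fail when its environment changes. Invariant Risk Minimization (IRM) guards against this by seeking features on which one regressor is optimal in every training environment (Arjovsky et al., 2019).

Murata et al. (2025) extended IRM to environments that form $K$ unknown clusters, with a shared feature extractor and one regressor per cluster. They proved that $d_{\rm sp}+2K^2$ generic environments suffice to remove the spurious features. When $d_{\rm sp}\gg K^2$, not knowing the clusters therefore appears to be almost free.

That analysis treats the distribution of each environment as known. In the motivating application, however, an environment is one user of a recommendation system. Users are plentiful, but each provides few ratings, often too few to reveal the user's cluster. Murata et al. list finite samples as a limitation and ask about classifying a test environment. We ask a question about training: *at what rate can additional environments compensate for small ones, and is the unknown partition still free?*

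### Main Contributions

Let $N^*$ be the number of environments needed to learn the extractor to a fixed accuracy from $m$ samples each. For $m\ge2K$, we prove

$$
c\Big(1+\frac{cK}{m\tau^2}\Big)^{2K}\le N^*\le CP\Big(1+\frac{CK}{m\tau^2}\Big)^{2K},
\qquad P:=K^2d_{\rm inv}(d+K)\log m,
$$

where $d_{\rm inv}$ is the number of invariant features and $d=d_{\rm inv}+d_{\rm sp}$. The upper bound needs only four moments and no separation between clusters. It is attained by a penalty that never assigns an environment to a cluster. The lower bound applies to every estimator, even for Gaussian data. For $m<2K$, we prove $N^*=\infty$.

The diversity $\tau$ is at most of order $d_{\rm sp}^{-1/2}$. At this order and for bounded $m$, we obtain the exact complexity $\Theta(d_{\rm sp}^{2K+1})$. Thus the unknown partition moves $K$ from an additive term into the exponent.

### Related Work

Arjovsky et al. (2019), Rosenfeld et al. (2020) and Wang et al. (2022) count environments for a single cluster with infinite samples. Ahuja et al. (2021) give finite-sample guarantees for IRM. Zhou et al. (2026) derive a parametric minimax rate in the total sample size, assuming local curvature and Gaussian regularity. These works do not cover unknown clusters, where we find that the total sample size does not determine the error.

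For mixed linear regression without spurious features, polynomially many batches of size $\tilde O(\sqrt K)$ suffice (Kong et al., 2020; Jain et al., 2023). Vandermeulen and Scott (2019) show that $2K$ samples per group are necessary and sufficient to distinguish a $K$-component mixture from all other finite mixtures. Our threshold at $2K$ has the same algebraic origin. Our main subject is the quantitative behavior above it, where environments within a cluster have different laws and the clustered subspace is unknown.

Several tools are borrowed. Multiplying constraints to avoid assignments is the idea of generalized PCA (Vidal et al., 2005). Unbiased estimation of polynomials is standard in functional estimation (Cai and Low, 2011), and Depersin (2020) combines medians of means with VC dimension. Lemma A.1 is a random-design version of moment-matching bounds for Gaussian mixtures (Wu and Yang, 2020; Ma et al., 2025). We also use the hidden-direction construction of Diakonikolas et al. (2017) and dithered quantization (Gray and Stockham, 1993).

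## 2 Notation and Problem Settings

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive universal constants. Total variation distance is denoted by TV and Euler's number by $\mathrm e$.

### 2.1 Problem Settings and Motivations

**Model.** We draw $N$ environments independently from a population and observe $m$ independent copies of $(X^e,Y^e)$ from each. Environment $e$ has a hidden index $k^*(e)\in[K]$, and clusters may be empty. For $d_{\rm inv},d_{\rm sp}\ge1$ and an unknown orthogonal matrix $\Psi^*$,

- $X^e=\Psi^*(Z^e_{\rm inv},Z^e_{\rm sp})$, with $Z^e_{\rm inv}\in\mathbb R^{d_{\rm inv}}$ and $Z^e_{\rm sp}\in\mathbb R^{d_{\rm sp}}$;
- $Y^e=(\beta^*_{k^*(e)})^\top Z^e_{\rm inv}+\gamma^*_{k^*(e)}+\varepsilon^e$;
- $\mathbb E[\varepsilon^e]=0$ and $\mathbb E[\varepsilon^eZ^e_{\rm inv}]=0$.

The spurious correlation is $\mu_e:=\mathbb E[\varepsilon^eZ^e_{\rm sp}]$.

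**Remark (Relation to the original model).** Murata et al. (2025) also assume that the features are centered and isotropic, and that $Z^e_{\rm inv}$ is independent of $Z^e_{\rm sp}$ and of $\varepsilon^e$. We drop these conditions. Orthogonality of $\Psi^*$ is then only a choice of coordinates: for any invertible linear mixing, orthonormalize the rows of the true extractor and complete them to a basis.

**Objectives.** An extractor is a matrix $\Phi\in\mathbb R^{d_{\rm inv}\times d}$ with orthonormal rows. Write $\Phi X^e=A_\Phi Z^e_{\rm inv}+B_\Phi Z^e_{\rm sp}$. The infinite-sample guarantee is $B_{\hat\Phi}=0$, and our goal is $\|B_{\hat\Phi}\|\le\alpha$ for a given $\alpha\in(0,1)$. The quantity $\|B_\Phi\|$ is the sine of the largest principal angle between the row spaces of $\Phi$ and the true extractor. This is a metric on subspaces.

**Applications.** Once the extractor is known, adapting to a new user is a regression in $d_{\rm inv}$ dimensions. Any head of norm at most one then puts weight at most $\alpha$ on the spurious features.

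## 3 Assignment-Free Clustered IRM and Its Optimization Problem Formulation

A candidate $\vartheta=(\Phi,\{\beta_k,\gamma_k\}_{k=1}^K)$ consists of an extractor and heads with $\|\beta_k\|,|\gamma_k|\le1$. For a unit vector $v\in\mathbb R^{d_{\rm inv}}$, define

$$
\psi_k(x,y):=\tfrac1{20}(v^\top\Phi x)(\beta_k^\top\Phi x+\gamma_k-y),
\qquad g_k^e:=\mathbb E\,\psi_k(X^e,Y^e).
$$

Then $20g_k^e=v^\top\nabla_\beta\mathcal L^e(\beta_k,\gamma_k,\Phi)$, where $\mathcal L^e$ is the risk under the loss $\frac12(\hat y-y)^2$. The Clustered IRM constraint implies that one of $g_1^e,\dots,g_K^e$ vanishes. We test this without deciding which one.

For a real polynomial $F(t)=\sum_jF_jt^j$ of degree at most $L$, put

$$
\hat F(x_1,\dots,x_L):=\sum_jF_j\binom Lj^{-1}\sum_{I\subset[L],\,|I|=j}\ \prod_{i\in I}x_i .
$$

For i.i.d. inputs with mean $g$, this is an unbiased estimator of $F(g)$.

Let $m\ge2K$ and $\eta:=\tau\alpha/20$, where $\tau$ is the diversity level in Assumption 2 below. We compute one statistic $S^e(\vartheta,v)$ per environment.

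**Product form ($m\eta^2\le12K$).** Let $r=\lfloor m/(2K)\rfloor$ and $f(t)=1-(1-t^2/2)^r$. Take $K$ disjoint blocks of $2r$ samples and set

$$
S^e:=\prod_{k=1}^K\hat f(\psi_k\text{ on block }k).
$$

**Sum form ($m\eta^2>12K$).** Let $q$ be the least odd integer with $q\ge4K/\eta$. Let $h(t)=(T_q(t)/(qt))^2$, where $T_q$ is the Chebyshev polynomial, and set

$$
S^e:=1-\sum_{k=1}^K\hat h(\psi_k\text{ on all }m\text{ samples}).
$$

Form $J$ disjoint groups of $\lfloor N/J\rfloor$ environments, and let $\bar S_j$ be the average of $S^e$ over group $j$. Our estimator is

$$
\hat\vartheta\in\operatorname*{argmin}_{\vartheta}\ \max_{\|v\|=1}\ \operatorname*{median}_{j\in[J]}\ \bar S_j(\vartheta,v).\tag{1}
$$

For $K=1$ and $m=2$, the product form multiplies two independent gradient estimates, as in the unbiased penalty of Arjovsky et al. (2019).

## 4 Theoretical Analysis

This section states the guarantee for (1) and the lower bounds. Proofs are deferred to Section A.

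**Assumption 1 (Scale).** We have $\|\beta_k^*\|,|\gamma_k^*|\le1$. In every environment, $Y^e$ and $u^\top X^e$ have $L^4$ norm at most $2$ for all unit vectors $u$.

The next assumption quantifies the absolute continuity of $\mu_e$ used by Murata et al. (2025).

**Assumption 2 (Diversity of environments).** There is $\tau\in(0,1]$ such that

$$
\mathbb P_e\big(|b^\top\mu_e-a(e)|\le t\big)\le t/\tau
$$

for every $t>0$, every unit vector $b$, and every measurable function $a(e)$ of $k^*(e)$ and the first two moments of $X^e$.

It suffices that the corresponding conditional densities of $b^\top\mu_e$ be at most $1/(2\tau)$. The two assumptions give $\|\mu_e\|\le10$ and $\mathbb E_e\|\mu_e\|^2\ge d_{\rm sp}\tau^2/8$. Hence $\tau=O(d_{\rm sp}^{-1/2})$ always holds.

Let $N^*(m,\alpha)$ be the least $N$ for which some estimator achieves $\|B_{\hat\Phi}\|\le\alpha$ with probability at least $3/4$, under every model satisfying Assumptions 1 and 2.

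The following lemma controls the variance of both forms of the penalty.

**Lemma 4.1.** *Let $x_1,\dots,x_L$ be i.i.d. with mean $g$ and variance at most $1/4$. If $\deg F\le L$ and $|F(g+\zeta)|\le M\exp(L|\zeta|^2/2)$ for all $\zeta\in\mathbb C$, then $\mathbb E\hat F^2\le4M^2$.*

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold, $m\ge2K$ and $\delta\in(0,1)$. Take $J=\lceil C(d_{\rm inv}(d+K)\log m+\log(1/\delta))\rceil$. If*

$$
N\ge CK^2J\Big(1+\frac{CK}{m\tau^2\alpha^2}\Big)^{2K},
$$

*then with probability at least $1-\delta$, every solution of (1) satisfies $\|B_{\hat\Phi}\|\le\alpha$.*

The next theorem treats the dependence on $K$, on $d_{\rm sp}$ and on $\alpha$ in turn.

**Theorem 4.3.** *Let $m\ge2K$, $\alpha\le1/3$ and $\tau\le c/\sqrt{d_{\rm sp}}$. Then:*

*(a)* $N^*(m,\alpha)\ge c\,\big(1+cK/(m\tau^2)\big)^{2K}$.

*(b) If $m\tau^2\le c$, then* $N^*(m,\alpha)\ge c\,d_{\rm sp}\big(c/(m\tau^2)\big)^{2K}$.

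*(c)* $N^*(m,\alpha)\ge c\,\big(1+cK/(m\tau^2\alpha^2)\big)^{K/3}$.

*These bounds hold even if every environment is jointly Gaussian, with $X^e\sim\mathcal N(0,I)$ and $Z^e_{\rm inv}$ independent of $(Z^e_{\rm sp},\varepsilon^e)$.*

The two models used for (a) have invariant predictors close to $x_1/4$ and $x_2/4$, respectively. The obstruction therefore applies to the predictors as well as the extractor.

**Theorem 4.4.** *If $m<2K$, $\alpha\le1/3$ and $\tau\le c/\sqrt{d_{\rm sp}}$, then $N^*(m,\alpha)=\infty$.*

Combining the bounds gives the following.

**Corollary 4.5.** *Let $m\ge2K$, $\alpha\le1/3$ and $\tau\le c/\sqrt{d_{\rm sp}}$.*

1. *Up to an additive $O(\log P)$, we have $\log N^*=\Theta\big(K\log(1+K/(m\tau^2\alpha^2))\big)$, with universal constants.*
2. *If $(CP)^2\le N\le\mathrm e^K$, the best accuracy achievable with $N$ environments is*
$$\Theta\Big(\min\Big\{1,\frac{K}{\tau\sqrt{m\log N}}\Big\}\Big).$$
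3. *Fix $K,m,d_{\rm inv},\alpha$, and let $\tau=c/\sqrt{d_{\rm sp}}$. Then $N^*=\Theta(d_{\rm sp}^{2K+1})$. If the indices $k^*(e)$ are revealed, the complexity is $\Theta(d_{\rm sp}^3)$.*

The second statement gives the exchange rate. In its range, the error depends on $m\log N$, so squaring the number of environments is worth only a constant factor in their size. The third statement isolates the cost of the unknown partition.

Separation lowers the exponent, which then counts the regressors that can lie close together.

**Proposition 4.6.** *In the setting of Corollary 4.5(3), with hidden indices, fix $K_0\in[K]$ and $0<\omega\le1/(2K)$. Restrict to models in which $X^e$ is centered with covariance at least $I/2$, and any $K_0+1$ of the $\beta_k^*$ include two at distance at least $\omega$. Then the complexity is $\Theta(d_{\rm sp}^{2K_0+1})$.*

## 5 Limitations and Future Work

Problem (1) is nonconvex and uses $\tau\alpha$ as a tuning parameter. We give neither an efficient algorithm nor experiments, and the guarantee covers the extractor only. As $\alpha\to0$, the exponents in Theorems 4.2 and 4.3(c) differ by a constant factor.

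The Gaussian lower bounds use a constant feature covariance. Structured variation in that covariance carries additional information (Wang et al., 2022), which Assumption 2 does not promise. Finally, the noise in Theorem 4.4 has conditional mean zero given $Z^e_{\rm inv}$ but is not independent of it. That theorem does not exclude smaller $m$ under independence.

## 6 Conclusion

We determined how the number of environments in Clustered IRM depends on their size. An assignment-free penalty succeeds with as few as $2K$ samples per environment. With bounded samples, however, every method needs order $d_{\rm sp}^{2K+1}$ environments in the worst case. An unknown partition is cheap with infinite samples, but not with small environments.

## A Theoretical Analysis

Let $E_s$ be the closed ellipse in $\mathbb C$ with foci $\pm1$ and semi-axes $\cosh s,\sinh s$. We use two classical results (Achieser, 1956).

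- **Bernstein.** A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $\mathrm e^{ns}$ on $E_s$.
- **Achieser.** A function that is real on $[-1,1]$, and analytic and bounded by $M$ on $E_s$, is within $(8/\pi)M\mathrm e^{-ns}$ of a polynomial of degree less than $n$, uniformly on $[-1,1]$.

### A.1 Proof of Lemma 4.1

The polynomial $\hat F$ is the unique symmetric multi-affine polynomial that equals $F$ on the diagonal. Writing $F(g+\zeta)=\sum_jc_j\zeta^j$, we therefore have

$$
\hat F=\sum_jc_j\binom Lj^{-1}\sum_{|I|=j}\prod_{i\in I}(x_i-g).
$$

Products over distinct sets $I$ are orthogonal, so $\mathbb E\hat F^2\le\sum_jc_j^24^{-j}/\binom Lj$. We have $c_0^2\le M^2$. For $j\ge1$, Cauchy's estimate on the circle $|\zeta|^2=j/L$ gives

$$
c_j^2\le M^2\mathrm e^j(L/j)^j\le M^2\mathrm e^j\binom Lj .
$$

Hence $\mathbb E\hat F^2\le M^2\sum_j(\mathrm e/4)^j\le4M^2$. ∎

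### A.2 Proof of Theorem 4.2

**Strategy.** We find $\Delta,V>0$ with the following properties, where expectations are over both the environment and its samples.

- (i) At the true parameter, $\mathbb ES^e\le0$ for every $v$.
- (ii) If $\|B_\Phi\|>\alpha$, then $\mathbb ES^e\ge\Delta$ for some $v$.
- (iii) For all $(\vartheta,v)$, $\operatorname{Var}S^e\le V$.

Uniform concentration then shows that $O(JV/\Delta^2)$ environments suffice.

**The gradients.** Hölder's inequality gives $\|\psi_k\|_{L^2}\le\frac1{20}\cdot2\cdot5=\frac12$ in every environment. Thus $|g_k^e|\le1/2$, and the variance condition of Lemma 4.1 holds. Moreover,

$$
20g_k^e=\mathbb E\big[(v^\top\Phi X^e)\big(\beta_k^\top\Phi X^e+\gamma_k-(\beta^*_{k^*(e)})^\top Z^e_{\rm inv}-\gamma^*_{k^*(e)}\big)\big]-v^\top B_\Phi\mu_e .
$$

At the true parameter, $g^e_{k^*(e)}=0$. For any fixed $(\vartheta,v)$, the first term depends only on $k^*(e)$ and the first two moments of $X^e$. If $\|B_\Phi\|>\alpha$, take $v$ to be a top left singular vector of $B_\Phi$. Assumption 2 gives

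$$
\mathbb P_e(|g_k^e|\le t)\le t/\eta\qquad(k\in[K],\ t>0).\tag{2}
$$

Thus each $|g_k^e|$ stochastically dominates $\eta U$, where $U\sim{\rm Unif}(0,1)$. We will need nothing about their joint law.

**Product form.** The blocks are independent given $e$, so $\mathbb E[S^e\mid e]=\prod_kf(g_k^e)$. Since $f(0)=0$, property (i) holds.

For $|t|\le1/2$, we have $f(t)\ge1-\exp(-rt^2/2)\ge\frac14\min\{1,rt^2\}$. By (2) and $\mathbb E\log U^2=-2$,

$$
\mathbb E_e\log f(g_k^e)\ge\log\frac{\min\{1,r\eta^2\}}{4\mathrm e^2}\ge\log\frac{m\eta^2}{48\mathrm e^2K}.
$$

The last step uses $r\ge m/(4K)$ and $m\eta^2\le12K$. Summing over $k$ and applying Jensen's inequality gives (ii), with $\Delta=(m\eta^2/(48\mathrm e^2K))^K$.

For real $|g|\le1/2$ and $\zeta\in\mathbb C$,

$$
|1-(g+\zeta)^2/2|\le1-g^2/2+|g||\zeta|+|\zeta|^2/2\le1+|\zeta|^2 .
$$

Hence $|f(g+\zeta)|\le2\exp(r|\zeta|^2)$. Lemma 4.1 with $L=2r$ gives (iii), with $V=16^K$. Therefore

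$$
V/\Delta^2=\big(192\mathrm e^2K/(m\eta^2)\big)^{2K}.
$$

**Sum form.** Since $q$ is odd, $h$ is a polynomial with $h(0)=1$. Since $q\le6K/\eta$, its degree is less than $12K/\eta<m$. The identity $|T_q(t)|=|\sin(q\arcsin t)|$ gives

$$
0\le h(t)\le\min\{1,(qt)^{-2}\}\qquad(|t|\le1).
$$

Nonnegativity and $h(0)=1$ give (i). By (2),

$$
\mathbb E_eh(g_k^e)\le\frac1\eta\int_0^\infty\min\{1,(qt)^{-2}\}\,dt=\frac2{q\eta}\le\frac1{2K},
$$

so (ii) holds with $\Delta=1/2$.

Let $|g|\le1/2$, and write $g+\zeta=\cosh s\cos\varphi+i\sinh s\sin\varphi$ with $s\ge0$. Then

$$
|\zeta|^2=(\cos\varphi-g\cosh s)^2+(1-g^2)\sinh^2s,
$$

so $s\le2|\zeta|$. Bernstein's bound gives

$$
|h(g+\zeta)|\le\exp(4q|\zeta|)\le\exp(8q^2/m)\exp(m|\zeta|^2/2).
$$

Lemma 4.1 gives (iii), with $V=4K^2\exp(16q^2/m)$. Put $y=K/(m\eta^2)<1/12$. Then

$$
V/\Delta^2\le16K^2\exp(576Ky)\le16K^2(1+Cy)^{2K}.
$$

**Uniform concentration.** In both forms, the hypothesis on $N$ ensures $\lfloor N/J\rfloor\ge72V/\Delta^2$. By Chebyshev's inequality, each of the events

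$$
\big\{\pm\big(\bar S_j(\vartheta,v)-\mathbb ES^e(\vartheta,v)\big)>\Delta/3\big\}\tag{3}
$$

has probability at most $1/8$.

For fixed data, the expression in (3) is a polynomial of degree at most $4m$ in the $p\le3d_{\rm inv}(d+K)$ coordinates of $(\vartheta,v)$. For either sign, these events therefore form a class of VC dimension at most $2p\log_2(48m)$ (Anthony and Bartlett, 1999, Theorem 8.3).

Apply the VC uniform convergence theorem to the $J$ independent groups. With probability at least $1-\delta$, every event (3) occurs in at most a quarter of the groups. The median is then within $\Delta/3$ of $\mathbb ES^e$ for all $(\vartheta,v)$. The objective in (1) is thus at most $\Delta/3$ at the truth, and at least $2\Delta/3$ whenever $\|B_\Phi\|>\alpha$. ∎

### A.3 Proof of Theorem 4.3

**Strategy.** We construct populations in which the regression vector takes at most $K$ values along different directions, but whose low-order moments agree.

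Put $D=d_{\rm sp}$ and $w=5\tau$. Each environment draws a vector $\theta\in\mathbb R^{D+1}$ and generates

$$
X\sim\mathcal N(0,I_d),\qquad Y=\theta^\top X_{1:D+1}+\xi,\tag{4}
$$

with independent noise $\xi\sim\mathcal N(0,1)$.

Suppose that $u^\top\theta$ takes at most $K$ values for a fixed unit vector $u$. Then (4) is a clustered model. Its invariant features are $u^\top X_{1:D+1}$ and the last $d_{\rm inv}-1$ coordinates of $X$. Its regressors are $(u^\top\theta,0,\dots,0)$, and $\mu_e$ is the component of $\theta$ orthogonal to $u$. It has the Gaussian and independence properties in the theorem, and it satisfies Assumption 1 if $\|\theta\|\le1$.

Two models whose extractors are more than $2\alpha$ apart have disjoint success events. If their data laws have TV less than $1/2$, no estimator succeeds under both with probability $3/4$.

To check Assumption 2, we use Ball's (1986) theorem: every unit linear functional of the uniform law on a cube of side $2w$ has density at most $1/(\sqrt2w)$.

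**Lemma A.1.** *Let $1\le n\le m$. Consider two laws of $\theta$ under which $\theta_{-1}:=(\theta_2,\dots,\theta_{D+1})$ has the same distribution. Suppose that, given $\theta_{-1}$, the two laws of $\theta_1$ lie in a common interval of length $2a$ and have equal moments of all orders less than $n$. If $N\le c(1+cn/(ma^2))^n$, the two data laws have TV at most $1/10$.*

*Proof.* Reveal $\theta_{-1}$ and condition on it; the one-environment bounds below can then be averaged. Let $R$ be the norm of the first column of the design, so that $R^2\sim\chi_m^2$. A sufficient statistic is $(R,R\theta_1+\xi')$, with $\xi'$ an independent standard normal variable. Put $x=ma^2/n\ge a^2$ and $x_0=10^{-3}$.

*Case $x\le x_0$.* Translate $\theta_1$ so that its second law is centered. Both laws then lie in $[-2a,2a]$. Given $R$, let $p,p'$ be the two densities of $R\theta_1+\xi'$, and let $\phi$ be the standard normal density. Jensen's inequality gives $p'\ge\phi\exp(-2a^2R^2)$. With $\delta_j$ the difference of the $j$-th moments, the Hermite expansion gives

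$$
\int\frac{(p-p')^2}{\phi}=\sum_{j\ge n}\frac{R^{2j}\delta_j^2}{j!}\le4\exp(4a^2R^2)\frac{(2aR)^{2n}}{n!}.
$$

Also,

$$
\mathbb E\big[R^{2n}\exp(6a^2R^2)\big]=(1-12a^2)^{-m/2-n}\prod_{j=0}^{n-1}(m+2j)\le(6\sqrt{\mathrm e}\,m)^n .
$$

Using $n!\ge(n/\mathrm e)^n$, the $\chi^2$ divergence for one environment is at most $(500x)^n$. The Kullback–Leibler divergence for $N$ environments is therefore at most $c\,(500(x+c))^n\le c$. Pinsker's inequality completes this case.

*Case $x>x_0$.* Fix a test function bounded by $1$. Let $G(z)$ be its expectation when $\theta_1$ equals the midpoint of the interval plus $az$. Since $|\phi(y+it)|=\phi(y)\exp(t^2/2)$, the function $G$ is analytic for $a|\operatorname{Im}z|<1$, with

$$
|G(z)|\le\big(1-a^2(\operatorname{Im}z)^2\big)^{-m/2}.
$$

Take $s=x_0/x<1$. On $E_s$, we have $a^2(\operatorname{Im}z)^2\le4a^2s^2=4x_0ns/m\le4x_0$. Hence $|G|\le\exp(4x_0ns)\le\exp(ns/2)$ there.

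By Achieser's bound and the matching moments, the TV for one environment is at most $3\exp(-ns/2)$. For $c\le x_0/2$, we have $N\le c\exp(ns/2)$. The total TV is thus at most $3c$. ∎

**Proof of (a).** Let $\mathsf U={\rm Unif}(-1,1)$. Let $\mathsf G$ be its $K$-point Gauss quadrature, a probability law on $[-1,1]$ with the same moments through order $2K-1$. Set

$$
\theta=(\tfrac14,\tfrac14,0,\dots,0)+w(t_1,\dots,t_{D+1}),\tag{5}
$$

with independent $t_j$. In model $i\in\{1,2\}$, take $t_i\sim\mathsf G$ and all other $t_j\sim\mathsf U$.

The invariant direction $u$ is the $i$-th coordinate vector, so the two extractors are at distance $1$. For small $c$ we have $\|\theta\|\le1$, and Ball's theorem gives Assumption 2.

Compare each model with the population in which every $t_j\sim\mathsf U$. Lemma A.1 applies to coordinate $i$, with $n=2K$ and $a=w$. For $N$ below the claimed bound, the two data laws therefore have TV at most $1/5$.

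**Proof of (b).** For $D$ below any universal constant, (b) follows from (a) after decreasing $c$. Assume that $D$ is large. A random packing gives at least $\exp(c_1D)$ unit vectors $u\in\mathbb R^{D+1}$ with pairwise inner products at most $1/2$ in absolute value, where $c_1>0$ is universal. The corresponding extractors are at least $\sqrt3/2>2\alpha$ apart.

Let $t$ follow the $K$-point Gauss quadrature of $\mathcal N(0,1)$. Its nodes satisfy $|t|\le2\sqrt K$. With $W\sim\mathcal N(0,I_{D+1})$ independent of $t$, define the populations

$$
\Pi_u:\ \theta=w\big(tu+(I-uu^\top)W\big),\qquad \Pi_0:\ \theta=wW .
$$

To compare them, reveal $(I-uu^\top)W$. As in Lemma A.1, the data reduce to $(R,wRt+\xi')$, where $t$ is standard normal under $\Pi_0$.

Let $H_j$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. They satisfy $|H_j(t)|\le\exp(t^2/4)$ (Indritz, 1961). Put $\rho^2=w^2R^2/(1+w^2R^2)$. By Mehler's formula, the $\chi^2$ divergence given $R$ is

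$$
\sum_{j\ge2K}\rho^{2j}\big(\mathbb EH_j(t)\big)^2\le\mathrm e^{2K}\frac{\rho^{4K}}{1-\rho^2}\le\mathrm e^{2K}(wR)^{4K}.
$$

Since $\mathbb ER^{4K}\le(3m)^{2K}$, the divergence for one environment is at most $(75\mathrm e\,m\tau^2)^{2K}$.

Suppose that $N\le cD(c/(m\tau^2))^{2K}$. The total Kullback–Leibler divergence from $\Pi_0$ is then at most $cD$. For small $c$ and large $D$, Fano's inequality shows that every estimator has average success probability at most $1/2$.

It remains to enforce Assumption 1. Condition $\Pi_u$ on the event $w\|(I-uu^\top)W\|\le1/2$. For small $c$ we have $w\sqrt D\le1/4$, so Gaussian concentration bounds the excluded probability by $\exp(-1/(800\tau^2))$. Since $m\ge2K$ and $D\le c^2/\tau^2$, we also have $N\le c\exp(2c/\tau^2)$. Thus conditioning changes each data law by at most $c$ in TV, and the average success probability remains below $3/4$.

The condition $m\tau^2\le c$ gives $|wt|\le1/2$, so now $\|\theta\|\le1$. The conditioned $\mu_e$ is independent of the cluster, and its unit linear functionals have density at most $2/(\sqrt{2\pi}w)$. Assumption 2 follows.

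**Proof of (c).** Put $n=\lceil K/3\rceil$ and $\ell=6\alpha w/n$. Take the following independent variables:

- $\theta_2,\dots,\theta_{D+1}$, uniform on $(-w,w)$;
- $I$, uniform on $\{0,\dots,n-1\}$;
- $W$, a sum of $n-1$ independent ${\rm Unif}(-\frac12,\frac12)$ variables.

For $\lambda\in\{0,3\alpha\}$, define

$$
\kappa=I+\operatorname{round}(\lambda\theta_2/\ell+W),\qquad\theta_1=\ell\kappa-\lambda\theta_2 .
$$

The rounded quantity has absolute value less than $n-\frac12$, so $\kappa$ takes at most $3n-2\le K$ values. This is a clustered model with $u\propto(1,\lambda,0,\dots,0)$ and cluster index $\kappa$. The two extractors are at least $3\alpha/\sqrt2>2\alpha$ apart. Also, $|\theta_1|\le9\alpha w$, and $\|\theta\|\le1$ for small $c$.

We next check Assumption 2. The first coordinate of $\mu_e$ is $\sqrt{1+\lambda^2}\,\theta_2$ plus a function of $\kappa$, and the others are $\theta_3,\dots,\theta_{D+1}$. The joint density of $(\kappa,\theta_2)$ is at most $1/(2wn)$. If $|b_1|\ge1/\sqrt2$, condition on $\theta_3,\dots,\theta_{D+1}$ and sum over $\kappa$. This bounds the probability in Assumption 2 by $3\sqrt2\,t/w\le t/\tau$. Otherwise, condition on $(\kappa,\theta_2)$, and Ball's theorem gives the bound $2t/w$.

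Finally, we compare moments. Let $b_n$ be the density of a sum of $n$ independent ${\rm Unif}(-\frac12,\frac12)$ variables. For almost every $s$, we have $\mathbb P(\operatorname{round}(s+W)=j)=b_n(j-s)$. Hence

$$
\mathbb E\big(\operatorname{round}(s+W)-s\big)^p=\sum_{j\in\mathbb Z}(j-s)^pb_n(j-s).
$$

This function of $s$ has period one. The Fourier transform of $b_n$ vanishes to order $n$ at every nonzero multiple of $2\pi$. For $p<n$, all nonconstant Fourier coefficients of the function therefore vanish, so it is constant almost everywhere.

Thus the conditional moments of $\theta_1$ of orders less than $n$ do not depend on $\lambda$. Lemma A.1 with $a=9\alpha w$ gives (c). ∎

### A.4 Proof of Theorem 4.4

Use the two laws of $\theta$ in (5). Let $X$ be uniform on $\{\pm1\}^d$, and let $Y_0\in\{\pm1\}$ have conditional mean $\theta_1X_1+\theta_2X_2$ given $X$. Set

$$
Y=Y_0+\sum_{j=3}^{D+1}\theta_jX_j .
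$$

For small $c$, this is well defined and $\|Y\|_{L^4}\le1+3^{1/4}w\sqrt D\le2$. Unit linear functionals of $X$ have $L^4$ norm at most $3^{1/4}$. Since $\mathbb E[Y\mid X]=\theta^\top X_{1:D+1}$, the extractors, regressors and $\mu_e$ are the same as in Theorem 4.3(a). Both assumptions therefore hold.

Given $\theta_3,\dots,\theta_{D+1}$, the law of one sample is affine in $(\theta_1,\theta_2)$. The law of $m\le2K-1$ samples is then a polynomial of degree at most $2K-1$ in these variables. Such polynomials have the same expectation in both models. The data laws coincide for every $N$, while the extractors are at distance $1$. ∎

### A.5 Proof of Corollary 4.5

The first statement follows from Theorems 4.2 and 4.3(c), using $\log(1+Cy)\le C\log(1+y)$ and $\log(1+cy)\ge c\log(1+y)$.

For the second, put $\alpha_0=K/(\tau\sqrt{m\log N})$. Accuracy $1$ is trivial. At accuracy $C'\alpha_0<1$ with $C'$ large, Theorem 4.2 needs at most $CP\sqrt N\le N$ environments. Conversely, let $y=(\log N)/K\le1$. At accuracy $\min\{1/3,c'\alpha_0\}$ with $c'$ small, Theorem 4.3(c) gives

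$$
N^*\ge c(1+\mathrm e^6y)^{K/3}\ge c\exp(2Ky)=cN^2>N .
$$

The first part of the third statement follows from Theorems 4.2 and 4.3(b). If the indices are revealed, use the statistic for $K=1$ with the single score $\psi_{k^*(e)}$. Inequality (2) holds for $g^e_{k^*(e)}$, because $a(e)$ may depend on the cluster. The proof of Theorem 4.2 then gives $O(d_{\rm sp}\tau^{-4})=O(d_{\rm sp}^3)$. Theorem 4.3(b) with one nonempty cluster gives the matching lower bound. ∎

### A.6 Proof of Proposition 4.6

For the lower bound, take the models of Theorem 4.3(b) with $K_0$ clusters. Their regressors have norm at most $1/2$. Add empty clusters with regressors $(\frac12+\frac j{2K},0,\dots,0)$ for $1\le j\le K-K_0$. These models satisfy the restriction and require $\Omega(d_{\rm sp}^{2K_0+1})$ environments.

For the upper bound, use the product form, which applies for large $d_{\rm sp}$. Restrict (1) to heads satisfying the separation condition. Let $G_k^e=\nabla_\beta\mathcal L^e(\beta_k,\gamma_k,\Phi)$. Centering and the covariance bound give

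$$
\|G_k^e-G_l^e\|\ge\|\beta_k-\beta_l\|/2 .
$$

Hence at most $K_0$ of these gradients have norm below $\omega/4$.

Suppose that $\|B_\Phi\|>\alpha$. By (2) and a union bound, all $K$ norms are at least $\tau\alpha/(2K)$ with probability at least $1/2$. Thus $\mathbb E_e\prod_k\|G_k^e\|^2=\Omega(\tau^{2K_0})$.

For $v$ uniform on the sphere, Jensen's inequality gives

$$
\mathbb E_v\prod_k(v^\top G_k^e)^2\ge\exp\big(K\,\mathbb E\log v_1^2\big)\prod_k\|G_k^e\|^2 .
$$

Since $f(t)\ge t^2/4$ on $[-\frac12,\frac12]$, property (ii) of Section A.2 holds with $\Delta=\Omega(\tau^{2K_0})$. Properties (i) and (iii) are unchanged. Therefore $O(d_{\rm sp}\tau^{-4K_0})=O(d_{\rm sp}^{2K_0+1})$ environments suffice. ∎
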